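# MULTICHAIN MARKOV DECISION PROCESSES WITH SAMPLE PATH CONSTRAINTS: THE INFINITE-STATE CASE

Claude

*Autonomous unpublished manuscript*

We treat average-reward Markov decision processes in which several unbounded costs must satisfy long-run average bounds with probability one. The state space is countable, or it is a Borel space and the law of motion is a countable mixture. No recurrence, continuity or compactness hypothesis is imposed on the model. We prove that whatever a stable policy earns while meeting the constraints can be earned, to within $\epsilon$, by a stable nonrandomized Markov policy that meets them exactly. In countable models and additive-noise models with a coercive cost, stability follows from the constraints. The optimal value is found by decomposing the model into communicating classes. The value of a class is no longer that of a linear program: it is determined by a series test on the speed of travel within the class.

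**1. Introduction.** Let $\{X_m\}$ and $\{A_m\}$ be the states and actions of a Markov decision process (MDP) with a given initial distribution. Our problem is to maximize

$$\phi(\mathbf u):=E_{\mathbf u}\Big[\liminf_{n\to\infty}\frac1n\sum_{m=1}^n r(X_m,A_m)\Big] \tag{1}$$

over the *feasible* policies $\mathbf u$, namely those for which

$$P_{\mathbf u}\Big(\limsup_{n\to\infty}\frac1n\sum_{m=1}^n c_l(X_m,A_m)\le\alpha_l,\quad l=1,\dots,d\Big)=1. \tag{2}$$

The reward $r$ is bounded. The costs $c_l$ are nonnegative and may be unbounded.

Ross and Varadarajan [17], [18] solved this problem for finitely many states and actions and $d=1$. They split the state space into strongly communicating classes, evaluated each class by a linear program, and assembled an $\epsilon$-optimal stationary policy. Queues, inventories and linear systems with noise have infinitely many states, and so lie outside that theory.

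We give a multichain theory that covers such models. For a countable state space, call a policy *stable* if the empirical distributions of the state are almost surely tight. Our results are the following.

- In every countable-state MDP with a stable feasible policy, some nonrandomized Markov policy is stable, feasible, and $\epsilon$-optimal among all stable feasible policies. The same holds on Borel spaces under Condition 1 below (Theorem 1).
- When one of the costs is coercive in the sense of Lemma 1, every feasible policy is stable, so the comparison is with all feasible policies. There are then finitely many classes, and the value of each is characterized exactly by a series test (Theorem 2).

Each departure from the finite theory is necessary. Example 1 has two actions per state and a coercive cost. In it, stationary policies can lose the entire value, and the value is not determined by the transition graph and the invariant occupation measures. Example 2 shows that Markov policies can fail when stability is dropped.

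When constraints are placed on expected costs, only the marginal laws of $(X_n,A_n)$ matter. Markov policies then suffice by the theorem of Derman and Strauch [7]; see also [10]. That theorem does not preserve (1) or (2). Existing work on infinite constrained models either imposes ergodicity, as in [1] and the pathwise theory of [13], or optimizes over invariant occupation measures and so leaves the initial distribution free [6], [19]. Without constraints, finite-state models with infinite action sets are treated in [3], [5] and [8]. For general countable models the known results are negative: Markov policies are insufficient for recurrence objectives [11] and for pathwise average payoffs [12].

The proof starts from a single good sample path of an arbitrary policy. Limits of its empirical measures provide stationary regimes. A supermartingale argument shows that one can travel between these regimes in polynomial time with summable risk. We slow the path down and replace it by a deterministic timetable, which a Markov policy can follow.

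Several devices are adapted from earlier work. The arrangement into restricted and intermediate problems is that of [18]. Time sharing appears in [2], varying discount factors in [14], splitting of kernels in [15], and the freezing of a policy where it performs well in [16].

Notation is fixed in §2, and the decomposition is obtained in §3. The existence theorem is proved in §4. In §5 we evaluate the classes and give the two examples.

**2. Preliminaries.** The state space $\mathcal S$ and action space $\mathcal A$ are Borel spaces. The reward, the costs and the law of motion $p(\cdot\mid x,a)$ are Borel, and we normalize so that $0\le r\le1$. Policies may be randomized and history dependent. A *Markov* policy chooses $A_n$ on the basis of $n$ and $X_n$ alone, and it is *pure* if it does not randomize. The following is assumed throughout.

**Condition 1.** *There are a countable set $\mathcal L$, probability measures $\nu_j$ on $\mathcal S$, and Borel functions $q_j\ge0$ such that*
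$$p(\cdot\mid x,a)=\sum_{j\in\mathcal L}q_j(x,a)\,\nu_j .$$

For countable $\mathcal S$ this is no restriction: take $\mathcal L=\mathcal S$ and let $\nu_j$ be the unit mass at $j$.

We call the elements of $\mathcal L$ *labels*, and add one label for the initial distribution. The process is generated in the order $Y_1,X_1,A_1,Y_2,\dots$, where $X_n$ is drawn from $\nu_{Y_n}$ and $Y_{n+1}$ from $q(X_n,A_n)$. Let $\mathcal F_n$ be generated by the history up to and including $Y_n$. General policies may observe the labels. This gives them no advantage, since $Y_n$ can be simulated from its conditional law given $(X_{n-1},A_{n-1},X_n)$. Markov policies do not observe labels.

Let $z_n$ be the empirical distribution of $Y_1,\dots,Y_n$. A path is *stable* if $\{z_n\}$ is tight. A policy is *admissible* if it is feasible and almost all its paths are stable. Let $\phi^*$ be the supremum of $\phi$ over admissible policies.

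**LEMMA 1.** *Suppose that one of the following holds.*

(a) *$\mathcal S$ is countable, and $\{x:\inf_a c_1(x,a)\le K\}$ is finite for every $K$.*

(b) *$X_{n+1}=\Psi(F(X_n,A_n)+\xi_n)$ with $\Psi$ and $F$ Borel. The $\xi_n$ are i.i.d. random vectors with an almost everywhere continuous density, and $F$ is bounded on $\{c_1\le K\}$ for every $K$.*

*Then Condition 1 holds. Moreover, for each $\eta>0$ there is a finite set $G$ such that $\liminf z_n(G)\ge1-\eta$ almost surely, under every feasible policy from every initial label. In particular, feasible policies are admissible.*

PROOF. By (2), the epochs with $c_1>K$ have upper frequency at most $\alpha_1/K$. This settles (a).

For (b), take as labels the open dyadic cubes of side $2^{-k}$, $k\ge0$. Let $\nu_j$ be the image under $\Psi$ of the uniform law on the cube $j$. Let $f$ be the density. On each cube of side $2^{-k}$, let $f_{v,k}$ equal the infimum of $f(\cdot-v)$ over that cube. These infima are upper semicontinuous in $v$, and $f_{v,k}\uparrow f(\cdot-v)$ almost everywhere. The successive differences, with $v=F(x,a)$, give the required mixture.

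Now $f_{v,k}(\xi+v)\ge\inf\{f(\xi'):\|\xi'-\xi\|_\infty\le2^{-k}\}$ for almost every $\xi$. Hence the laws $q(x,a)$ with $c_1(x,a)\le K$ form a tight family. The strong law for bounded martingale differences completes the proof. □

Let $\Lambda$ be the set of labels from which an admissible policy exists. A pair $(x,a)$ is *safe* if $q(x,a)$ is concentrated on $\Lambda$. A policy started in $\Lambda$ is *safe* if it almost surely uses only safe pairs. Admissible policies are safe, because stability and the event in (2) are unaffected by finitely many epochs. From now on all labels lie in $\Lambda$.

Let $\nu$ be a mixture of the $\nu_j$, $j\in\Lambda$, with positive weights. A safe policy almost surely avoids any given $\nu$-null set. A *rule* is a Borel kernel $\pi(da\mid x)$ that selects a safe pair for $\nu$-almost every $x$. We need one selection result [4, Propositions 7.47 and 7.50]. If $f(x,a)$ is bounded and Borel, then its supremum over safe actions agrees $\nu$-almost everywhere with a Borel function of $x$, and for each $\eta>0$ some rule comes within $\eta$ of it $\nu$-almost everywhere.

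In §3 and §4.1, $\mathbf c_n$ denotes a fixed finite vector of nonnegative real-valued Borel functions evaluated at $(X_n,A_n,Y_{n+1})$. Put
$$\bar{\mathbf c}:=\limsup_{n\to\infty}\frac1n\sum_{m=1}^n\mathbf c_m .$$
Upper limits, inequalities and the addition of a scalar are understood coordinatewise. The *effort* $b_n$ of epoch $n$ is one plus the sum of the coordinates of $\mathbf c_n$.

**3. Decomposition of MDPs.** Let $H_y$ be the total effort spent before the first visit to the label $y$. It is zero if the process starts at $y$, and infinite if $y$ is never visited. Define
$$\delta_T(j,y):=\inf P(H_y>T),\qquad \delta_T(Z):=\max_{j,y\in Z}\delta_T(j,y),$$
where the infimum is over safe policies started from $j$, and $Z$ is a finite set of labels. Both quantities are nonincreasing in $T$.

DEFINITION 1. Two labels *communicate* if each can be reached from the other, by safe policies, with probability arbitrarily close to one.

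This is an equivalence relation. Whatever the choice of $\mathbf c$, the labels $j$ and $y$ communicate exactly when $\delta_T(\{j,y\})\to0$.

The next lemma is the basic estimate. If a path keeps passing from $j$ to $y$, then each passage could have been made deliberately, with polynomial effort and with summable total risk.

**LEMMA 2.** *Let $j\ne y$. Let $\sigma_1$ be the first visit to $j$, $\tau_l$ the first visit to $y$ after $\sigma_l$, and $\sigma_{l+1}$ the first visit to $j$ after $\tau_l$. Under any safe policy,*
$$\sum_l\delta_{\sigma_l^3}(j,y)<\infty \tag{3}$$
*on almost every stable path that has $\bar{\mathbf c}$ finite and visits both labels infinitely often.*

PROOF. There are countably many finite sets of labels. We may therefore fix such a set $G$ and work on the event $\Omega_G$ that $\liminf z_n(G)>1/2$, $\bar{\mathbf c}$ is finite, and all $\tau_l$ are finite.

Let $v_N(j')$ be the supremum of $E\exp(-H_y/N^3)$ over safe policies from $j'$. It is nondecreasing in $N$, and $v_N(y)=1$. Following one step by a nearly optimal continuation gives
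$$v_N(Y_n)\ge E\big[e^{-b_n/N^3}v_N(Y_{n+1})\mid\mathcal F_n\big]\ge E\big[v_N(Y_{n+1})-\min(1,b_n/N^3)\mid\mathcal F_n\big]. \tag{4}$$

Let $\kappa_n$ be the last epoch up to $n$ with label in $G$, or $1$ if there is none. Put
$$U_n:=v_{\kappa_n}(Y_n),\qquad e_n:=\min(1,b_n/\kappa_n^3)+\big[v_{\kappa_{n+1}}(Y_{n+1})-v_{\kappa_n}(Y_{n+1})\big].$$
By (4), $E[U_{n+1}-U_n-e_n\mid\mathcal F_n]\le0$.

The bracket in $e_n$ is nonnegative and vanishes unless $Y_{n+1}\in G$. It is thus at most $\sum_{j'\in G}[v_{\kappa_{n+1}}(j')-v_{\kappa_n}(j')]$, and its sum over $n$ is at most $|G|$. On $\Omega_G$ we have $b_n=O(n)$, and $\kappa_n\ge n/2$ for large $n$. Hence $\sum e_n<\infty$ there.

Add up $U_{n+1}-U_n-e_n$ over only those epochs that lie in $\bigcup_l[\sigma_l,\tau_l)$. The partial sums form a supermartingale with bounded increments. Apart from the terms $e_n$, a completed passage contributes $1-U_{\sigma_l}\ge0$, and an unfinished one contributes at least $-1$. So the supermartingale is bounded below on each path in $\Omega_G$, and it therefore converges almost surely on that event. Thus $\sum_l(1-U_{\sigma_l})<\infty$. Finally,
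$$1-U_{\sigma_l}\ge1-v_{\sigma_l}(j)\ge(1-e^{-1})\,\delta_{\sigma_l^3}(j,y).\qquad\square$$

Every stable path visits some label infinitely often. By Lemma 2 with $\mathbf c=0$, all such labels almost surely lie in one communicating class. We say that the path *settles* in that class. Let $\mathcal C_1,\mathcal C_2,\dots$ be the classes in which some admissible policy, from some label, settles with positive probability. In the models of Lemma 1 they all meet one finite set, so there are finitely many of them.

The following proposition allows a policy to recognize the class from the state.

**PROPOSITION 1.** *There are a Borel map $h$ from $\mathcal S$ to a compact metric space, and distinct points $\zeta_i$ of that space, such that under every safe policy*
$$h(X_n)\to\zeta_i\quad\text{almost surely on }\{Y_n\in\mathcal C_i\text{ infinitely often}\}.$$

PROOF. Let $\theta_i(j)$ be the supremum of the probability of reaching $\mathcal C_i$ from $j$ by a safe policy. The vector $\theta=(\theta_1,\theta_2,\dots)$ is constant on each class; let $\zeta_i$ be its value on $\mathcal C_i$. If $\zeta_i=\zeta_{i'}$, then $\theta_i=1$ on $\mathcal C_{i'}$ and $\theta_{i'}=1$ on $\mathcal C_i$, so $i=i'$.

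Let $h_i(x)$ be a Borel version of the supremum of $\sum_jq_j(x,a)\theta_i(j)$ over safe actions. By the selection result, $\theta_i(j)\ge\int h_i\,d\nu_j$. Therefore
$$\theta_i(Y_1),\ h_i(X_1),\ \theta_i(Y_2),\ h_i(X_2),\dots$$
is a bounded supermartingale, and it converges. Take $h=(h_1,h_2,\dots)$ with the product topology. □

**4. Optimization with sample path constraints.** We first determine which cost vectors can be maintained within one class, and show that a Markov policy can maintain them. We then choose among the classes. Finally we merge the resulting policies and remove the remaining probability of violating (2).

4.1. *The restricted MDPs.* For a rule $\pi$, let $M^\pi(j)$ be the law of $(Y_2,\mathbf c_1)$ given $Y_1=j$.

DEFINITION 2. A *regime* consists of a probability vector $z$ on $\Lambda$ and, for each $j$ in its support, a probability law $M(j)$ for a label and a cost vector, such that:

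1. for a single sequence of rules $\pi_n$, $M^{\pi_n}(j)\to M(j)$ weakly for all $j$ in the support of $z$;
2. the label transitions under $M$ are irreducible on the support of $z$, with stationary distribution $z$;
3. the *mean* $\mu:=\sum_jz(j)\int\mathbf c\,dM(j)$ is finite.

The regime *passes through* $y$ if $z(y)>0$.

DEFINITION 3. A finite set $Z$ is *$(\beta,\epsilon)$-good* if some convex combination of means of regimes, each passing through a label of $Z$, is at most $\beta+\epsilon$. A vector $\beta$ is *sustainable in* $\mathcal C_i$ if for every $\epsilon>0$ there are a finite set $G\subset\mathcal C_i$ and $(\beta,\epsilon)$-good sets $Z_0,Z_1,\ldots\subset G$ with
$$\sum_{k\ge1}\delta_{2^k}(Z_{k-1}\cup Z_k)<\infty. \tag{5}$$

**PROPOSITION 2.** *Under any safe policy, on almost every stable path that settles in $\mathcal C_i$ and has $\bar{\mathbf c}$ finite, the vector $\bar{\mathbf c}$ is sustainable in $\mathcal C_i$.*

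PROOF. Let $\lambda_n$ be the empirical distribution of $(Y_{m+1},\mathbf c_m)$, $m\le n$. Let $\lambda_n'$ be the average of the conditional laws of these pairs given $\mathcal F_m$. Apply the martingale strong law to a countable dense family of compactly supported continuous functions. It shows that $\lambda_n-\lambda_n'\to0$ vaguely, almost surely. Fix a path as in the statement for which this holds and for which Lemma 2 applies to all pairs of labels. Put $\beta=\bar{\mathbf c}$ and fix $\epsilon>0$.

*Step 1: extracting regimes.* The average over $m\le n$ of the conditional laws of $(X_m,A_m)$ given $\mathcal F_m$ has state marginal $\sum_jz_n(j)\nu_j$. Disintegrating it gives a rule $\pi_n$ with
$$\sum_jz_n(j)M^{\pi_n}(j)=\lambda'_n. \tag{6}$$

The $\lambda_n$ are tight. Every sequence of epochs tending to infinity therefore has a subsequence along which $z_n\to z$, and along which $\lambda_n$ and $\lambda'_n$ converge weakly to the same probability law. That law has label marginal $z$ and mean cost at most $\beta$. By (6) we may also assume that $M^{\pi_n}(j)$ converges weakly whenever $z(j)>0$.

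The limiting label transitions have stationary distribution $z$. So the support of $z$ is a countable union of positive recurrent classes. Each of these gives a regime, and a countable mixture of their means is at most $\beta$. Truncating the mixture, we find a $(\beta,\epsilon)$-good set $Z$ in the support of $z$. For some $\gamma>0$, and all large $n$ in the subsequence, each label of $Z$ is visited at least $\gamma n$ times by epoch $n$. It is therefore visited during $[\gamma n,n]$.

*Step 2: one finite set serves at all epochs.* We claim that there are $\gamma>0$ and a finite set $G$ of infinitely visited labels such that, for all large $n$, the labels of $G$ visited during $[\gamma n,n]$ form a good set. If not, let finite sets $G^{(m)}$ increase to the set of infinitely visited labels. Choose $n_m\to\infty$ at which the assertion fails for $G^{(m)}$ and $\gamma=1/m$. Since supersets of good sets are good, Step 1 applied to $\{n_m\}$ gives a contradiction.

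*Step 3: the series.* For large $m$, let $Z'_m$ be the good set given by Step 2 at $n=2^m$. For the other $m\ge0$, let $Z'_m=G$. When $m$ is large, any two distinct labels $j,y\in Z'_{m-1}\cup Z'_m$ are both visited in the window $[\gamma2^{m-1},2^m]$. In the notation of Lemma 2, the window then contains $\sigma_l$ or $\tau_l$ for some $l$. In either case $\sigma_l\le2^m$, so
$$\delta_{8^m}(j,y)\le\delta_{\sigma_l^3}(j,y).$$
Each epoch lies in a bounded number of windows, and $G$ is finite. Hence (3) gives $\sum_m\delta_{8^m}(Z'_{m-1}\cup Z'_m)<\infty$. The sets $Z_k:=Z'_{\lfloor k/3\rfloor}$ satisfy (5). □

The converse needs more care, because the return times of a regime may have no moment beyond the first. A *cycle* at $y$ runs from a visit to $y$ up to, but not including, the next one. Given $T$, let $C$ be the effort of a cycle and put
$$W:=\min(1,C/T).$$

**LEMMA 3.** *Fix $\epsilon>0$ and a regime through $y$ with mean $\mu$. There are rules $\pi_k$ and a summable sequence $a_k$ such that, with $T=4^k$, the process started from $y$ and run under $\pi_k$ satisfies*
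$$T\,E[W^{3/2}]\le a_k,\qquad P\Big(\sum_{n=1}^T\mathbf c_n\le(\mu+\epsilon)T\Big)\ge1-a_k. \tag{7}$$

PROOF. Consider first the process generated by $M$ itself. Its cycles are i.i.d., with mean length $1/z(y)$ and mean cost $\mu/z(y)$. Summing separately over $4^k\le C$ and $4^k>C$ gives
$$\sum_k4^k\min(1,C/4^k)^{3/2}\le4C,$$
which is integrable. This gives the first bound.

For the second, take $\eta>0$ with $(1+\eta)\mu\le\mu+\epsilon/2$, and let $N=\lceil(1+\eta)z(y)T\rceil$. Suppose that some coordinate of $\sum_{n\le T}\mathbf c_n$ is at least the corresponding coordinate of $(\mu+\epsilon)T$. Then either the first $N$ cycles last fewer than $T$ epochs, or their cost reaches that level. For large $k$, either event requires a sample mean of $N$ i.i.d. variables, each dominated by the effort of its cycle, to deviate from its expectation by a fixed amount. Truncation at $T$ and Chebyshev's inequality bound the probability by a constant times
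$$TP(C>T)+T^{-1}E[\min(C,T)^2]\le2T\,E[W^{3/2}].$$

Now use the rules in Definition 2. For fixed $T$, the law of the first $T$ transitions converges weakly to its law under $M$. Since $b_n\ge1$, $W$ is a bounded continuous function of these transitions. The exceptional event just considered is closed. A rule sufficiently far along the sequence therefore satisfies both bounds with an additional error $2^{-k}$. □

The timetable is made of *slots*. A slot has $T=4^k$ epochs, numbered $1,\dots,T$, together with a label $y$, called its *hub*, and a rule $\pi=\pi_k$ from Lemma 3. During the slot we wish to travel to $y$ and then use $\pi$. A Markov policy cannot remember whether it has arrived. We get around this by imposing $\pi$ on a region that grows at a suitable rate.

Let $u(x)$ be the expectation of $\min(1,H/T)$, where $H$ is the effort spent under $\pi$, from the state $x$, until the label $y$ next occurs. Put
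$$R_n:=\{x:u(x)\le\sqrt{n/T}\}.$$
Call a safe policy *conforming* if it uses $\pi$ whenever $X_n\in R_n$. Let $\widehat H$ equal $H_y$ if $y$ is visited during the slot, and $\infty$ otherwise.

There is a conforming Markov policy that maximizes $E\exp(-\widehat H/T)$ over conforming policies to within $2^{-k}$, for all initial labels at once. Indeed, use backward induction on labels, with $V_{T+1}=0$ and $V_n(y)=1$ for $n\le T$. Outside $R_n$, select a rule that maximizes $\sum_jq_j(x,a)e^{-b(x,a,j)/T}V_{n+1}(j)$ to within $2^{-k}/T$. We call the result the *slot policy*.

**LEMMA 4.** (i) *Suppose the label is $y$ at some epoch of the slot. The process run under $\pi$ from that epoch has $X_n\in R_n$ for the rest of the slot with probability at least $1-8a_k$.*

(ii) *Let $0<\epsilon\le1$. For any initial label and any safe policy $\mathbf v$, the slot policy satisfies*
$$P(\widehat H>\epsilon T)\le\frac2\epsilon\Big(2E_{\mathbf v}\big[\min(1,H_y/T)^{1/2}\big]+2^{-k}\Big).$$

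PROOF. (i) Consider a cycle that starts at epoch $m$, and put $\lambda=\sqrt{m/T}$. During the cycle, $u(X_n)$ is at most the conditional expectation of $W$ given the history up to $X_n$. To leave $R_n$, this martingale must exceed $\lambda$. By Doob's inequality applied to $W1(W>\lambda/2)$, that has probability at most $(2/\lambda)E[W;\,W>\lambda/2]$. Summing over $m$ gives the bound
$$E\Big[2W\sum_{1\le m<4W^2T}\sqrt{T/m}\Big]\le8T\,E[W^2]\le8a_k .$$

(ii) Follow $\mathbf v$ until the label is $y$ or $X_n\in R_n$, and use $\pi$ from then on. This policy is conforming. Compare it with $\mathbf v$ run without interruption, and let $H_y$ refer to the latter.

The effort spent before the change is at most $H_y$. If the change occurs at an epoch $n$ before $y$ is reached, then $n\le\min(H_y,T)$. In that case the remaining effort, divided by $T$ and truncated at $1$, has conditional mean $u(X_n)\le\min(1,H_y/T)^{1/2}$. A total effort below $T$ implies arrival within the slot. Hence this policy has
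$$E[1-e^{-\widehat H/T}]\le2E_{\mathbf v}\big[\min(1,H_y/T)^{1/2}\big].$$
The slot policy does as well to within $2^{-k}$. Apply Markov's inequality and $1-e^{-\epsilon}\ge\epsilon/2$. □

**PROPOSITION 3.** *Let $\beta$ be sustainable in $\mathcal C_i$, and let*
$$D:=\{\bar{\mathbf c}\le\beta,\ Y_n\in\mathcal C_i\text{ infinitely often}\}.$$
*There is a safe Markov policy $\mathbf f$ with the following property for every $\eta>0$. From any label of $\mathcal C_i$, at any epoch, some safe policy reaches with probability greater than $1-\eta$ an epoch and label from which $P_{\mathbf f}(D)>1-\eta$.*

PROOF. *Step 1: the timetable.* For $s=1,2,\dots$, take $G_s$ and $Z^s_k$ from Definition 3 with $\epsilon=1/s$. We may assume that the $G_s$ increase. For each good subset $Z$ of $G_s$, choose a list of $N_s$ regimes, each with a hub in $Z$, whose means average to at most $\beta+2/s$. Repetitions are allowed, so rational approximation permits a common length $N_s$. Apply Lemma 3 with $\epsilon=1/s$ to these finitely many regimes and hubs, and let $a^s_k$ be a common summable bound.

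Integers $k_1<k_2<\cdots$ will be chosen below. Divide time into *rounds* $k=k_1,k_1+1,\dots$, and say that round $k$ belongs to *stage* $s$ if $k_s\le k<k_{s+1}$. Such a round makes $sN_{s+1}$ passes through the list for $Z_k^s$. Each pass gives one slot of length $4^k$ to each entry of the list. Let $\mathbf f$ use the slot policy in every slot. A *hub point* is an epoch at which the label equals the hub of the current slot.

*Step 2: from one slot to the next.* Start at a hub point of a slot with parameters $s,k,T,y,\pi,\mu$, and use primes for the next slot. Call this transition *successful* if:

- $X_n\in R_n$ for the rest of the present slot;
- the cost of the rest of the present slot is at most $(\mu+1/s)T$;
- $\widehat H\le T'/s'$ in the next slot.

By (7) and Lemma 4(i), the first two requirements fail with probability at most $9a^s_k$. While the first holds, $\mathbf f$ agrees with $\pi$. To bound failure of the third, we may therefore give the label at the start of the next slot its law under $\pi$.

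Apply Lemma 4(ii) to the next slot with the following policy $\mathbf v$. It continues with $\pi$ until the label is $y$, spending effort $H_1$. It then travels to $y'$, spending effort $H_2$, by a policy within $2^{-k'}$ of attaining $\delta_{2^{k'}}(y,y')$.

The effort $H_1$ is part of the cycle in progress at the last epoch of the present slot. Sum over the possible starting epochs of that cycle, and use the fact that its length is at most its effort. Since $T'\ge T$, we obtain
$$E\min(1,H_1/T')^{1/2}\le\sum_{m=1}^TE[W^{1/2};\,C\ge m]\le T\,E[W^{3/2}]\le a_k^s .$$
Also,
$$E\min(1,H_2/T')^{1/2}\le\delta_{2^{k'}}(y,y')+2\cdot2^{-k'/2}.$$
The function $\min(1,\cdot)^{1/2}$ is subadditive. Altogether, the transition fails with probability at most
$$13s'\big(a^s_k+\delta_{2^{k'}}(y,y')+2^{-k'/2}\big). \tag{8}$$

*Step 3: choice of the stages.* Within stage $s$ the number of slots per round is constant, and $y,y'\in Z^s_{k'-1}\cup Z^s_{k'}$. By (5), the sum of the bounds (8) within that stage is dominated by the tail, beginning at $k_s$, of a convergent series.

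For the one transition that enters stage $s$, both hubs lie in $G_s$. Its bound tends to zero as $k_s\to\infty$, because $G_s$ is a finite subset of one class. Choose the $k_s$ successively so that these contributions total at most $2^{-s}$ for stage $s$. Require also that $\delta_{2^k}(G_s)$ and $a^s_k$ be at most $2^{-s}$ for all $k\ge k_s$.

From any sufficiently late hub point, all subsequent transitions then succeed with probability greater than $1-\eta$. On that event every later slot visits its hub and costs at most $(\mu+2/s)T$. A pass in stage $s$ thus has average cost at most $\beta+4/s$. For $s\ge2$, its length is at most $4/(s-1)$ times the length of the preceding round. Costs are nonnegative, so $\bar{\mathbf c}\le\beta$, and $D$ occurs.

*Step 4: reaching a late hub point.* Fix a hub $y_0\in G_1$. From any label of $\mathcal C_i$ we can reach $y_0$ with probability close to one. By (7), suitable rules return to $y_0$ with probability arbitrarily close to one. By performing many cycles we can therefore be at $y_0$ at an epoch as late as we wish, again with probability close to one.

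Let the next slot have parameters $s',k',T',y',\pi'$. Travel to $y'$ with effort at most $2^{k'}$, which can be done with failure probability at most $2^{1-s'}$. If we arrive before that slot begins, use $\pi'$ until $y'$ is visited within it. This fails only if one of at most $T'$ cycles has $W=1$, an event of probability at most $a^{s'}_{k'}\le2^{-s'}$. □

4.2. *The intermediate MDP.* Let $\underline r$ denote the lower limit inside the expectation in (1). Let $t_i$ be the supremum of the numbers $t$ such that some admissible policy, from some label, gives positive probability to
$$\{\text{the path settles in }\mathcal C_i,\ \underline r\ge t\}.$$

The *intermediate MDP* is a stopping problem with no average costs. The controller uses a safe policy and may stop at any label of any $\mathcal C_i$, receiving $t_i$. Never stopping pays zero. Let $\psi^*$ be its value from the initial label. We may restrict attention to almost surely finite stopping times: after a long time without stopping, run an admissible policy until some $\mathcal C_i$ is reached.

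**LEMMA 5.** $\phi^*\le\psi^*$.

PROOF. Under an admissible policy, $\underline r\le t_i$ almost surely on the paths that settle in $\mathcal C_i$. Given $\eta>0$, choose a finite set $G\subset\bigcup_i\mathcal C_i$ that is visited infinitely often with probability greater than $1-\eta$. Stop at the first visit to $G$ after epoch $n$. For large $n$, with probability greater than $1-\eta$, this visit occurs and lies in the class where the path settles. Hence $\psi^*\ge\phi(\mathbf u)-\eta$. □

4.3. *Existence results.* Let $\mathsf E$ be the event that the path is stable and satisfies the inequalities in (2). For a Markov policy $\mathbf f^*$, write
$$g_n(x):=P_{\mathbf f^*}(\mathsf E\mid X_n=x),\qquad\rho_n(x):=E_{\mathbf f^*}[\underline r\mid X_n=x],$$
where the process is started from $x$ at epoch $n$. The next lemma produces one Markov policy that can take over in every class.

**LEMMA 6.** *For each $\epsilon>0$ there is a safe Markov policy $\mathbf f^*$ with the following property. For every $i$ and $\eta>0$, from any label of $\mathcal C_i$ at any epoch, some safe policy gives probability greater than $1-\eta$ to*
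$$\big\{g_n(X_n)\to1,\ \liminf_n\rho_n(X_n)\ge t_i-\epsilon\big\}. \tag{9}$$

PROOF. We first express stability as a cost. Fix $i$, and take an admissible policy which, with positive probability, settles in $\mathcal C_i$ and has $\underline r\ge t_i-\epsilon$. Choose finite sets $G_m\uparrow\Lambda$ so large that this event still has positive probability when intersected with
$$\{z_n(\Lambda\setminus G_m)\le4^{-m}\text{ for all }m,n\ge1\}.$$
Put $w(j)=\sum_{m\ge1}2^m1(j\notin G_m)$, and let
$$\mathbf c_n=\big(1-r,\ c_1,\dots,c_d,\ w(Y_{n+1})\big),\qquad\beta=(1-t_i+\epsilon,\ \alpha_1,\dots,\alpha_d,\ 1).$$
On the intersection, $\bar{\mathbf c}\le\beta$. By Proposition 2, $\beta$ is sustainable in $\mathcal C_i$. Proposition 3 now supplies a Markov policy $\mathbf f^i$ and an event $D_i$. Bounded averages of $w$ imply stability. Thus $D_i\subset\mathsf E$, and $\underline r\ge t_i-\epsilon$ on $D_i$.

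Next we merge the $\mathbf f^i$. For each $m$, choose disjoint open neighborhoods $O_i^m$ of the points $\zeta_i$, $i\le m$. Enumerate all triples consisting of a class $i$, a starting epoch and a starting label. By Proposition 1 we can choose $n_1<n_2<\cdots$ so that, for each of the first $m$ triples that has $i\le m$,
$$P_{\mathbf f^i}\big(D_i,\ h(X_n)\notin O^m_i\text{ for some }n\ge n_m\big)\le2^{-m}. \tag{10}$$
For $n_m\le n<n_{m+1}$ and $i\le m$, put $S_i(n)=h^{-1}(O_i^m)$. Otherwise let $S_i(n)$ be empty. These sets are disjoint for each $n$. Let $\mathbf f^*$ agree with $\mathbf f^i$ on $S_i(n)$, and use a fixed rule elsewhere.

Let $D_{i,N}=D_i\cap\{X_n\in S_i(n)\text{ for all }n\ge N\}$. By (10) and the Borel–Cantelli lemma, these events increase to $D_i$ almost surely under $\mathbf f^i$, from any epoch and label. From a state at epoch $n$, the policies $\mathbf f^*$ and $\mathbf f^i$ give $D_{i,n}$ the same probability. Hence, for $n\ge N$,
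$$P_{\mathbf f^*}(D_i\mid X_n)\ge P_{\mathbf f^i}(D_{i,N}\mid\mathcal F_n,X_n).$$
By Lévy's zero-one law, the left side tends to one on $D_i$, almost surely under $\mathbf f^i$. So (9) holds there. It remains to use the safe policy of Proposition 3, with $\eta/2$, and to follow it by $\mathbf f^i$. □

**THEOREM 1.** *Suppose that Condition 1 holds and that an admissible policy exists. Then $\phi^*=\psi^*$, and for every $\epsilon>0$ there is an admissible pure Markov policy $\mathbf u$ with $\phi(\mathbf u)>\phi^*-\epsilon$. In the models of Lemma 1, "admissible" may be replaced throughout by "feasible."*

PROOF. Take $\mathbf f^*$ from Lemma 6, and put $\Phi_n=\rho_n-2(1-g_n)\ge-2$.

*Step 1: securing the reward.* Follow a policy for the intermediate MDP that stops almost surely and earns more than $\psi^*-\epsilon$. When it stops, continue with the policy of Lemma 6 for $\eta=\epsilon$. By Fatou's lemma there is an epoch $m_0$ with
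$$E\,\Phi_{m_0}(X_{m_0})>\psi^*-5\epsilon. \tag{11}$$

*Step 2: recovering the exceptional paths.* Call a safe policy *obedient* if it agrees with $\mathbf f^*$ whenever $g_n(X_n)>1/2$. Let $B=\{g_n(X_n)\to1\}$. Let $V(n,j)$ be the supremum of $P(B)$ over obedient policies from label $j$ at epoch $n$. We claim that $V\equiv1$.

From any label, an admissible policy reaches some $\mathcal C_i$ almost surely. By Lemma 6, some safe policy therefore reaches a state with $g_n>1/2$ with probability at least $1/2$. Switch to $\mathbf f^*$ at the first such state. The resulting policy is obedient. Under $\mathbf f^*$, the martingale $g_n(X_n)$ converges to the indicator of $\mathsf E$. Hence $V\ge1/4$ everywhere.

Now take any obedient policy, and let $\gamma=P(B)$. At a late epoch $m$, on the event $P(B\mid\mathcal F_m)<1/2$, restart with a nearly optimal obedient policy. By Lévy's zero-one law this shows that $V\ge\gamma+(1-\gamma)/4$. Letting $\gamma\uparrow V$ proves the claim.

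Follow the policy of Step 1 before epoch $m_0$. Given $m_k$, start from the current label an obedient policy with $P(B)>1-2^{-k}$. Follow it until a deterministic epoch $m_{k+1}>m_k$ so late that
$$E\,g_{m_{k+1}}(X_{m_{k+1}})>1-2^{-k}. \tag{12}$$
This defines a safe policy that is obedient from $m_0$ on.

*Step 3: a Markov policy.* As in [7], let $\mathbf u'$ choose $A_n$ from the conditional law of $A_n$ given $X_n$ under the policy just defined. By induction the laws of the $X_n$ are unchanged, so (11) and (12) hold for $\mathbf u'$. We take versions of the conditional laws that agree with $\mathbf f^*$ on $\{g_n>1/2\}$ for $n\ge m_0$.

From a state $x$ at an epoch $n\ge m_0$, the processes under $\mathbf u'$ and $\mathbf f^*$ can be coupled until $g$ first takes a value at most $1/2$. The maximal inequality for the martingale $1-g$ bounds the probability of this by $2(1-g_n(x))$. Consequently
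$$P_{\mathbf u'}(\mathsf E\mid X_n=x)\ge1-3(1-g_n(x)),\qquad E_{\mathbf u'}[\underline r\mid X_n=x]\ge\Phi_n(x).$$
By (12), $P_{\mathbf u'}(\mathsf E)=1$. By (11), $\phi(\mathbf u')>\psi^*-5\epsilon$.

*Step 4: a pure policy.* As in [9], realize $\mathbf u'$ as $A_n=a_n(X_n,\omega_n)$, with $a_n$ Borel and the $\omega_n$ independent and uniform on $[0,1]$. Each fixed sequence $(\omega_n)$ defines a pure Markov policy. By Fubini's theorem, almost all of these policies are admissible, and their rewards average to $\phi(\mathbf u')$. One of the admissible ones earns more than $\psi^*-5\epsilon$. Since $\epsilon$ is arbitrary, Lemma 5 gives both conclusions. The last assertion follows from Lemma 1. □

**5. Evaluation of the classes.** Theorem 1 reduces the constrained problem to the numbers $t_i$ and a stopping problem. When the constraints enforce stability, the test (5) determines the $t_i$ exactly.

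**THEOREM 2.** *Suppose that every feasible policy, from every label, is admissible, as in Lemma 1. Take $\mathbf c=(1-r,c_1,\dots,c_d)$. Then*
$$t_i=\max\{t:\ (1-t,\alpha_1,\dots,\alpha_d)\text{ is sustainable in }\mathcal C_i\}.$$

PROOF. By Proposition 2, every $t<t_i$ belongs to the set on the right. So does $t_i$, because Definition 3 allows an arbitrary error $\epsilon>0$.

Conversely, let $t$ belong to the set. Proposition 3 gives a safe policy, from some label, with $P(D)>1/2$. Switch to an admissible policy as soon as $P(D\mid\mathcal F_n)<1/4$. With probability at least $1/4$ there is no switch, and almost all such paths lie in $D$. The new policy is therefore feasible, and hence admissible. By Proposition 1, almost all of its paths in $D$ settle in $\mathcal C_i$. Thus $t\le t_i$. □

Suppose that $\sum_k\delta_{2^k}(j,y)<\infty$ for all $j,y\in\mathcal C_i$. Then constant sets $Z_k$ satisfy (5), and $t_i$ is obtained by optimizing over the closed convex set of vectors that dominate mixtures of regimes. In a finite model $\delta_T$ decreases geometrically within a class, and the regimes are the recurrent classes of stationary policies. This recovers the linear program of [18]. In general the series cannot be omitted.

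EXAMPLE 1. There are three states $0,1,2$, and corridor states $(j,n)$ for $j\in\{1,2\}$ and $n\ge1$. Let $\ell(n)\in(0,1)$ decrease to zero.

- State $0$ is absorbing.
- In state $j\in\{1,2\}$ one may stay, or move to $(j,1)$.
- In state $(j,n)$ one may advance to $(j,n+1)$, or exit. An exit leads to $0$ with probability $\ell(n)$, and to $3-j$ otherwise.

Let $r=c_1=1$ in state $1$, and $r=c_1=0$ in states $0$ and $2$. In state $(j,n)$ let $r=0$ and $c_1=n$. Take $\alpha_1=1/2$ and start in state $2$. Lemma 1(a) applies.

The states other than $0$ form one class. Its only regimes are to stay in $1$ and to stay in $2$. For $t>0$ and small $\epsilon$, a good set must therefore contain both states, and an equal mixture gives $t=1/2$. For large $T$ we have $\delta_T(\{1,2\})=\ell(n_T)$, where the deepest affordable exit $n_T$ is of order $\sqrt T$. Theorems 1 and 2 give
$$\phi^*=\begin{cases}1/2&\text{if }\sum_k\ell(2^k)<\infty,\\[2pt] 0&\text{otherwise.}\end{cases}$$
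For $\ell(n)=(\log(n+2))^{-\gamma}$, the value jumps at $\gamma=1$, although the transition graph and the invariant occupation measures do not depend on $\gamma$.

Every feasible stationary policy earns zero. Indeed, it cannot remain forever in state $1$ or in a corridor, and repeated crossings at a fixed positive risk end in state $0$.

EXAMPLE 2. Let $r=c_1$ and $\alpha_1=2/3$. Choose integers $L_k$ with $\sum_{j<k}L_j=o(L_k)$. The process runs through blocks of new states. Block $k$ has three parts:

1. a path of $2L_k$ epochs at cost $1/2$;
2. a path of $L_k$ epochs, all at cost $0$ or all at cost $1$, selected by a fair coin;
3. after these two paths merge in a single state, a path of $L_k$ epochs, all at cost $0$ or all at cost $1$, selected by the controller.

The state space is countable, but no path is stable. The policy that always selects the opposite of the coin is feasible and earns $1/3$.

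Under a Markov policy, the selections are independent of one another and of the coins. If the probabilities of selecting cost $1$ have an infinite sum, the upper average cost is $3/4$, and the policy is infeasible. If their sum is finite, the lower average reward is $1/4$. Thus Markov policies are not $\epsilon$-optimal here, and stability cannot be removed from Theorem 1.

## References

[1] Altman, E. and Shwartz, A. (1991). Markov Decision Problems and State-Action Frequencies. *SIAM J. Control Optim.* **29**, 786–809.

[2] Altman, E. and Shwartz, A. (1993). Time-Sharing Policies for Controlled Markov Chains. *Oper. Res.* **41**, 1116–1124.

[3] Bather, J. (1973). Optimal Decision Procedures for Finite Markov Chains. Part III: General Convex Systems. *Adv. Appl. Probab.* **5**, 541–553.

[4] Bertsekas, D. P. and Shreve, S. E. (1978). *Stochastic Optimal Control: The Discrete Time Case.* Academic Press, New York.

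[5] Bierth, K.-J. (1987). An Expected Average Reward Criterion. *Stochastic Process. Appl.* **26**, 123–140.

[6] Borkar, V. S. (1994). Ergodic Control of Markov Chains with Constraints: The General Case. *SIAM J. Control Optim.* **32**, 176–186.

[7] Derman, C. and Strauch, R. E. (1966). A Note on Memoryless Rules for Controlling Sequential Control Processes. *Ann. Math. Statist.* **37**, 276–278.

[8] Feinberg, E. A. (1980). An $\epsilon$-Optimal Control of a Finite Markov Chain with an Average Reward Criterion. *Theory Probab. Appl.* **25**, 70–81.

[9] Feinberg, E. A. (1982). Nonrandomized Markov and Semi-Markov Strategies in Dynamic Programming. *Theory Probab. Appl.* **27**, 116–126.

[10] Hordijk, A. and Kallenberg, L. C. M. (1984). Constrained Undiscounted Stochastic Dynamic Programming. *Math. Oper. Res.* **9**, 276–289.

[11] Kiefer, S., Mayr, R., Shirmohammadi, M. and Totzke, P. (2019). Büchi Objectives in Countable MDPs. arXiv:1904.11573.

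[12] Mayr, R. and Munday, E. (2023). Strategy Complexity of Point Payoff, Mean Payoff and Total Payoff Objectives in Countable MDPs. *Log. Methods Comput. Sci.* **19**(1).

[13] Mendoza-Pérez, A. F. and Hernández-Lerma, O. (2010). Markov Control Processes with Pathwise Constraints. *Math. Methods Oper. Res.* **71**, 477–502.

[14] Mertens, J.-F. and Neyman, A. (1981). Stochastic Games. *Internat. J. Game Theory* **10**, 53–66.

[15] Nummelin, E. (1978). A Splitting Technique for Harris Recurrent Markov Chains. *Z. Wahrsch. Verw. Gebiete* **43**, 309–318.

[16] Ornstein, D. (1969). On the Existence of Stationary Optimal Strategies. *Proc. Amer. Math. Soc.* **20**, 563–569.

[17] Ross, K. W. and Varadarajan, R. (1989). Markov Decision Processes with Sample Path Constraints: The Communicating Case. *Oper. Res.* **37**, 780–790.

[18] Ross, K. W. and Varadarajan, R. (1991). Multichain Markov Decision Processes with a Sample Path Constraint: A Decomposition Approach. *Math. Oper. Res.* **16**, 195–207.

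[19] Yu, H. (2019). On Linear Programming for Constrained and Unconstrained Average-Cost Markov Decision Processes with Countable Action Spaces and Strictly Unbounded Costs. arXiv:1905.12095.
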